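# Additive Folds: Rescaled Influence Functions Without Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When can the effects of deleting individual training samples be added up? Rescaled influence functions (RIF) add up leave-one-out Newton steps, and their known guarantees need distinct samples to be nearly orthogonal. We show that, with no such assumption, every dataset can be partitioned into $O(1/\epsilon+m(C_R-1)/\epsilon^2)$ folds so that RIF matches the Newton step to accuracy $\epsilon$ on every subset of every fold. Here $C_R$ is the largest rescale factor and $m$ is the rank of a per-sample Hessian. Neither the sample size nor the dimension appears. The bound is optimal up to a constant factor whenever the rescaling matters at accuracy $\epsilon$. It rests on a new paving theorem for block matrices, which also replaces the trace by the operator norm in the leading term of the higher-rank Kadison–Singer theorem. A short local search finds such folds with a logarithmic overhead. For regularized logistic regression, polylogarithmically many folds give a similar guarantee against full retraining.

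## 1 Introduction

*Data attribution* predicts how a model would change if a set $T$ of its $n$ training samples were deleted. A single Newton step (NS) is exact for quadratic losses and often accurate for others, but it needs a new linear solve for each $T$. The *rescaled influence function* (RIF) of Rubinstein and Hopkins [RH25] computes one Newton step per sample and adds the results.

Rubinstein and Hopkins bound the gap between RIF and NS for all $|T|\le 1/(2\delta C_R)$, where $\delta$ is the largest interaction between two samples. For Gaussian features in dimension $d$, this allows about $n/\sqrt d$ deletions. However, one pair of similar high-leverage samples makes $\delta$ a constant, and the guarantee then covers only $O(1)$ deletions. The assumption cannot simply be dropped, since RIF is wrong on that pair. This leaves open how widespread such failures can be.

> ***Additive Folds:*** *Into how many groups must an arbitrary training set be divided so that RIF is accurate on every subset of every group?*

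For the ordinary influence function (IF) no number of groups suffices, because in high dimension IF is already wrong on single samples. For RIF, we show that the worst-case answer is
$$\Theta\big(m(C_R-1)/\epsilon^2\big)$$
once $\epsilon$ is small compared with $\min(1,C_R-1)$. Bounded rescale factors and ranks therefore guarantee a set of $\Omega(n)$ samples on all of whose subsets RIF is accurate.

The reason is that rescaling removes exactly the diagonal blocks of the matrix of interactions between samples. A zero diagonal is the hypothesis of Anderson's paving conjecture, proved by Marcus, Spielman and Srivastava [MSS15]. To get the right answer for general Hessians, we prove a paving theorem for blocks.

**Organization.** Section 1.1 defines additive folds and Section 2 gives an example. Section 3 states the results, and Sections 4 and 5 discuss earlier work and limitations. All proofs are in the appendices.

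### 1.1 Newton Steps, Rescaled Influence Functions, and Additive Folds

Let $\hat\theta$ minimize $R(\theta)+\sum_{i\le n}\ell_i(\theta)$ over $\mathbb R^d$, where the regularizer $R$ may be zero. Write $g_i$ and $H_i$ for the gradient and Hessian of $\ell_i$ at $\hat\theta$. Put $H=\nabla^2R(\hat\theta)+\sum_iH_i$ and $H_{-T}=H-\sum_{i\in T}H_i$. Unmarked norms are Euclidean or operator norms, and $\|v\|_H^2=v^\top Hv$.

**Newton Steps and RIF.** The two estimates of the retrained model $\hat\theta_T$ are
$$\hat\theta_{\mathrm{NS},T}=\hat\theta+H_{-T}^{-1}\sum_{i\in T}g_i,\qquad \hat\theta_{\mathrm{RIF},T}=\hat\theta+\sum_{i\in T}\mathrm{RIF}_i,\quad\text{where }\mathrm{RIF}_i=H_{-i}^{-1}g_i .$$

**Leverage.** Factor $H_i=B_iB_i^\top$ with $B_i$ of full column rank, and write $g_i=B_i\rho_i$ (Assumptions 1 and 2 below make this possible). In a generalized linear model, $\rho_i$ is the Pearson residual, up to sign. The leverage of sample $i$ is the matrix $D_i=B_i^\top H^{-1}B_i$. Define
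$$m=\max_i\operatorname{rank}H_i,\qquad C_R=\max_i\|(I-D_i)^{-1}\|,\qquad \nu=C_R\max_i\operatorname{tr}D_i .$$
Then $C_R-1\le\nu\le m(C_R-1)$. When $m=1$, $C_R$ is the largest rescale factor $1/(1-h_i)$.

**Additive Folds.** For an evaluation function $f$ with gradient $\nabla f$ at $\hat\theta$, set
$$a_i=(I-D_i)^{-1/2}B_i^\top H^{-1}\nabla f,\qquad b_i=(I-D_i)^{-1/2}\rho_i .$$
Here $a_i$ measures the sensitivity of $f$ to sample $i$, and $b_i$ is the studentized residual. They satisfy $\langle\nabla f,\mathrm{RIF}_i\rangle=\langle a_i,b_i\rangle$. Let $a_T$ and $b_T$ stack these vectors over $i\in T$. We measure errors against $\|a_T\|\|b_T\|$, the Cauchy–Schwarz bound on the RIF prediction.

**Definition 1.** A set $F\subseteq[n]$ is *$\epsilon$-additive* if every $T\subseteq F$ satisfies $H_{-T}\succ0$ and
$$|\langle\nabla f,\hat\theta_{\mathrm{NS},T}-\hat\theta_{\mathrm{RIF},T}\rangle|\le\epsilon\,\|a_T\|\,\|b_T\|$$
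for all values of $\nabla f$ and of the residuals $\rho_i$.

This is a property of the Hessians alone. For least squares, it is a statement about exact retraining under all labels at once.

## 2 A Motivating Example

Take $R=\frac12\|\theta\|^2$ and $\ell_i=\frac12(x_i^\top\theta-1)^2$, with each basis vector appearing twice: $x_{2j-1}=x_{2j}=e_j$. The changes in coordinate $j$ are as follows.

| Deleted | Retraining | RIF | IF |
|---|---|---|---|
| One copy of $e_j$ | $-1/6$ | $-1/6$ | $-1/9$ |
| Both copies | $-2/3$ | $-1/3$ | $-2/9$ |

Here $\delta=1/3$ and $C_R=3/2$, so the theorem of [RH25] covers only $|T|=1$. Yet RIF is exact on all subsets of two folds, the odd samples and the even samples.

The folds must be chosen using the data. A uniformly random assignment to $r$ folds separates all pairs with probability $(1-1/r)^{n/2}$, so random folds need $r=\Omega(n)$.

## 3 Theoretical Results

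**Assumption 1 (Convexity).** The matrices $\nabla^2R(\hat\theta)$ and $H_i$ are positive semidefinite, and each $H_{-i}$ is invertible.

**Assumption 2 (Gradients Lie in Curved Directions).** Each $g_i$ is in the range of $H_i$.

Assumption 2 holds whenever $\ell_i(\theta)=\phi_i(X_i^\top\theta)$ with $\nabla^2\phi_i\succ0$. This includes least squares, logistic and Poisson regression, where $m=1$, and softmax regression with $m+1$ classes.

**Theorem 3.1 (Additive Folds).** *Under Assumptions 1–2, for every $0<\epsilon\le1$, the samples can be partitioned into at most*
$$r_\epsilon=\left\lceil\frac8\epsilon+\frac{64\,\nu}{\epsilon^2}\right\rceil$$
*$\epsilon$-additive folds. If also $D_i\succeq h_0I$ for all $i$, with $h_0\ge\epsilon$, then every subset $T$ of one of these folds satisfies*
$$\|\hat\theta_{\mathrm{NS},T}-\hat\theta_{\mathrm{RIF},T}\|_H\le\epsilon\sqrt{2C_R/h_0}\;\|\hat\theta_{\mathrm{RIF},T}-\hat\theta\|_H .$$

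**Theorem 3.2 (Matching Lower Bound).** *Let $m\ge1$, $C>1$ and $0<\epsilon\le\min(1,C-1)/12$. There is a ridge regression problem with Hessians of rank $m$, with $C_R=C$, and with at least $m(C-1)/(512\epsilon^2)$ samples, no two of which form an $\epsilon$-additive set.*

**Interpreting Theorems 3.1 and 3.2.** Suppose $\|B_i^\top H^{-1}\nabla f\|\le\eta$, which is Assumption 4 of [RH25], and $\|\rho_i\|\le\bar\rho$. Then the error on $k$ samples from one fold is at most $\epsilon C_R\eta\bar\rho\,k$. This is linear in $k$, and it holds up to the size of the fold. The bound of [RH25] is quadratic in $k$ and stops at $k=1/(2\delta C_R)$, although it covers all sets of that size.

In the range of Theorem 3.2 the term $8/\epsilon$ is absorbed by the other term, so the two bounds agree up to a universal constant. The restriction $C-1\ge12\epsilon$ excludes only the case where RIF and IF are within $O(\epsilon)$ of each other.

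**Paving with Blocks.** Theorem 3.1 follows from a statement about matrices. For a block matrix $K=(K_{ij})_{i,j\le n}$, let $K_F$ be the principal submatrix on the blocks in $F$. The blocks may have any sizes.

**Theorem 3.3 (Block Paving).** *Let $K$ be Hermitian with $K\preceq NI$. Suppose $K_{ii}=0$ and $\sum_j\|K_{ij}\|_{\mathrm F}^2\le\sigma^2$ for all $i$. For every integer $r\ge1$ there is a partition $F_1,\dots,F_r$ of $[n]$ with*
$$K_{F_c}\preceq\Big(\frac Nr+\frac{2\sigma}{\sqrt r}\Big)I\qquad\text{for all }c.$$

**Corollary 3.4.** *Let $A_i\succeq0$ satisfy $\sum_iA_i\preceq I$, $\|A_i\|\le h$ and $\operatorname{tr}A_i\le s$. For every $r\ge1$ there is a partition into $r$ parts with*
$$\Big\|\sum_{i\in F_c}A_i\Big\|\le h+2\sqrt{s/r}+1/r\qquad\text{for all }c.$$

The higher-rank Kadison–Singer theorem of Cohen and Brändén [Coh16, Brä18] gives $s+2\sqrt{s/r}+1/r$, which is vacuous for $s\ge1$. Corollary 3.4 tends to the best possible value $h$ as $r$ grows, whatever the trace.

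**Finding the Folds.** The proof of Theorem 3.3 does not give an efficient algorithm. A separate argument finds one fold of the optimal order of size.

**Theorem 3.5 (Local Search).** *Under Assumptions 1–2, let $0<\epsilon\le1$ and $U\subseteq[n]$. A deterministic local search finds an $\epsilon$-additive $F\subseteq U$ with $|F|\ge|U|/(3r_\epsilon)$. It makes at most $2|U|$ single-sample insertions and removals, each using polynomially many arithmetic operations.*

Repeating the search on the uncovered samples covers all but $\alpha n$ of them with $\lceil3r_\epsilon\log(1/\alpha)\rceil$ folds. It covers all of them with $\lceil3r_\epsilon\log(2n)\rceil$ folds.

**From Newton Steps to Retraining.** For non-quadratic losses, RIF can differ from retraining even on one sample. Our last result shows that, within suitable folds, the bounds on these single-sample errors add in quadrature and little else is lost.

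**Theorem 3.6 (Full Retraining).** *Let $R=\frac\lambda2\|\theta\|^2$ and $\ell_i=\phi_i(x_i^\top\theta)$, with $\phi_i$ convex and $|\phi_i'|,\phi_i'',|\phi_i'''|\le1$, as in logistic regression. Suppose the design matrix satisfies $\|X\|^2\le\kappa\lambda$ with $\kappa\ge1$. Put $\xi_i^2=\sum_{j\ne i}\langle x_j,\mathrm{RIF}_i\rangle^4$.*

*For $0<\epsilon\le1$, a randomized polynomial-time algorithm outputs a partition into $\mathrm{poly}(\kappa/\epsilon)\log^5(4n)$ folds. With probability at least $1-1/n$, every subset $T$ of every fold satisfies*
$$\|\hat\theta_T-\hat\theta_{\mathrm{RIF},T}\|_H\le\epsilon\sqrt{|T|}+2\kappa\Big(\sum_{i\in T}\xi_i^2\Big)^{1/2}.$$

When leverages and residuals are of constant order, so is $\|\mathrm{RIF}_i\|_H$, and $\sqrt{|T|}$ is the natural scale of the effect. The quantity $\xi_i$ controls the Taylor remainder for deleting sample $i$ alone. It is at most $2\kappa^2\max_{j\ne i}|\langle x_j,\mathrm{RIF}_i\rangle|$. For bounded $\kappa$, the last term is therefore small once pairwise interactions are below a small constant, however large $T$ is.

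## 4 Related Work

Leave-one-out Newton steps go back to Pregibon [Pre81], and the formula for deleting several samples in terms of the hat matrix is classical [CW82]. Koh et al. [KATL19] studied the accuracy of IF on groups. Hu et al. [HHZM24] and Huang et al. [HBS+24] exhibit datasets on which additive approximations fail. After [RH25], Rubinstein and Hopkins [RH26] bounded the worst-case gap between RIF and NS by $\widetilde O((kd+k^2)/n^2)$ for Gaussian logistic regression with $k,d\ll\sqrt n$. Cui [Cui26] gives precise asymptotics for single deletions under Gaussian designs. We know of no earlier work that partitions an arbitrary dataset into sets on which attribution is additive.

Scalar paving was proved in [MSS15] and sharpened by Leake and Ravichandran [LR20]. The closest result to Theorem 3.3 is due to Ravichandran and Srivastava [RS17]. They pave $k$ zero-diagonal Hermitian contractions simultaneously, on one side, with $18k/\epsilon^2$ parts. This is the case of Theorem 3.3 in which every block $K_{ij}$ is diagonal, where we obtain $\lceil4k/\epsilon^2+2/\epsilon\rceil$. Given our Lemma A.1, their theorem yields the order of Theorem 3.1 when $m$ and $C_R-1$ are constants. Applied entry by entry to general $m\times m$ blocks, it gives $O(m^4/\epsilon^2)$ parts, against the optimal $O(m/\epsilon^2)$ here.

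Our proof adapts the barrier method of [MSS15] and the root monotonicity argument in Tao's exposition [Tao13]. Comparing a determinant with its multi-affine part is the idea of [Coh16, Brä18], and [RS17] uses a zero diagonal for a similar comparison. The additional observation is that zero diagonal *blocks* make the roots in each variable positive, and that this survives every step of the argument. Our lower bound combines flat matrices with cyclic shifts, as does the one in [RS17].

Polynomial-time Kadison–Singer partitions and scalar pavings are now known [EJ26, JSS26]. For matrices of rank $m$ and norm at most $h$, there are signings of discrepancy $O(\sqrt{h\log(2m)})$ [Ban27]; see also [Kat26]. These bounds can beat Corollary 3.4 for small $h$, but they are vacuous at the constant leverages that motivate RIF.

Theorem 3.5 is a block form of restricted invertibility [BT87], for which Youssef [You14] gave a scalar algorithm. Local search on a determinant is a standard idea in experimental design. Theorem 3.6 uses Maurey's sampling argument, as in proofs of the restricted isometry property [RV08].

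## 5 Discussion and Conclusion

**Sets That Cross Folds.** Let $T$ be arbitrary. By Theorem 3.1 and Cauchy–Schwarz, its RIF prediction is within $\epsilon\|a_T\|\|b_T\|$ of the sum of the NS effects of the pieces $T\cap F_c$. So if RIF predicts an effect $\Delta\ge2\epsilon\|a_T\|\|b_T\|$, one of these pieces has NS effect at least $\Delta/(2r_\epsilon)$. In the other direction, a poisoned set whose NS effect RIF misses by more than $\epsilon\|a_T\|\|b_T\|$ must span several folds.

**Limitations.** The results are theoretical, and the constants are large. The error in Definition 1 can exceed the actual effect when the terms $\langle a_i,b_i\rangle$ cancel. The factor $m$ in Theorem 3.2 is proved for folds that must work for all labels. Theorem 3.6 needs regularization comparable to $\|X\|^2$, and we do not know whether its dependence on $n$ is necessary.

**Conclusion.** Once the deletion sets are confined to suitable folds, RIF tracks the Newton step with no incoherence assumption. The number of folds is bounded in terms of the leverages that RIF already computes.

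## A Proofs of Theorems 3.1 and 3.2

Let $B=[B_1\cdots B_n]$. The hat matrix $P=B^\top H^{-1}B$ satisfies $0\preceq P\preceq I$, and its block diagonal is $D=\operatorname{diag}(D_i)$. Define
$$K=(I-D)^{-1/2}(P-D)(I-D)^{-1/2},\qquad\mu=C_R-1 .$$
Let $\widetilde K$ be the matrix with blocks $K_{ij}\oplus(-K_{ij})$, so that $\lambda_{\max}(\widetilde K_F)=\|K_F\|$.

**Lemma A.1.**

1. *$K_{ii}=0$, $\;-\mu I\preceq K\preceq I$, and $\sum_j\|K_{ij}\|_{\mathrm F}^2\le\nu$.*
2. *If $K_T\prec I$, then $H_{-T}\succ0$ and*
$$\langle\nabla f,\hat\theta_{\mathrm{NS},T}-\hat\theta_{\mathrm{RIF},T}\rangle=a_T^\top\big[(I-K_T)^{-1}-I\big]b_T .$$
3. *If $\|K_F\|\le\epsilon/2$ and $\epsilon\le1$, then $F$ is $\epsilon$-additive. If also $D\succeq h_0I$ with $h_0\ge\epsilon$, the second conclusion of Theorem 3.1 holds for all $T\subseteq F$.*

*Proof of Theorem 3.1.* Apply Theorem 3.3 to $\widetilde K$ with $N=\max(1,\nu)$, $\sigma^2=2\nu$ and $r=r_\epsilon$. Each part satisfies
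$$\|K_F\|\le\frac{\max(1,\nu)}{r}+\sqrt{\frac{8\nu}r}\le\frac\epsilon8+\frac\epsilon{\sqrt8}<\frac\epsilon2 .$$
Now use Lemma A.1(3). ∎

*Proof of Theorem 3.2.* Put $\mu=C-1$, $\mu_-=\min(1,\mu)$ and $\mu_+=\max(1,\mu)$. Let $q\ge2$ be the largest power of two that is at most $\mu_-^2/(64\epsilon^2)$, and let $t=\lfloor\mu_+/\mu_-\rfloor$.

**A Scalar Matrix.** Take the symmetric Sylvester–Hadamard matrix of order $q$, set its diagonal to zero, and divide by $2\sqrt q$. The result $W_0$ has norm at most $1$. With $J_t$ the $t\times t$ all-ones matrix, define
$$W=\pm\frac{\mu_-}2\big[(I+W_0)\otimes J_t-I\big],$$
taking the plus sign exactly when $\mu\le1$. The bracket has zero diagonal and spectrum in $[-1,2t-1]$, so $-\mu I\prec W\prec I$. Every off-diagonal entry of $W$ has absolute value at least $\mu_-/(4\sqrt q)\ge2\epsilon$. The order $qt$ of $W$ is even and at least $\mu/(256\epsilon^2)$.

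**A Block Matrix.** Take groups $G_g$, $g\in\mathbb Z_m$, of $qt/2$ samples each, so that $n\ge m\mu/(512\epsilon^2)$. For each $c\in\mathbb Z_m$, the sets $G_g\cup G_{c-g}$ partition the samples. Let $K^{(c)}$ be the direct sum over these sets of principal submatrices of $W$ of the matching sizes. Set $K_{ij}=\operatorname{diag}(K^{(c)}_{ij}:c\in\mathbb Z_m)$.

Then $K_{ii}=0$ and $-\mu I\prec K\prec I$. Distinct samples $i\in G_g$ and $j\in G_{g'}$ interact in coordinate $c=g+g'$. Hence $K_{\{i,j\}}$ has eigenvalues $\pm w$ for some $w\in[2\epsilon,1)$.

**A Regression Problem.** Let $P=(\mu I+K)/(1+\mu)$, so that $0\prec P\prec I$, and let $B=(P(I-P)^{-1})^{1/2}$. Take $R=\frac12\|\theta\|^2$ and $\ell_i=\frac12\|B_i^\top\theta-y_i\|^2$. Then $H=(I-P)^{-1}$, the hat matrix is $P$, $C_R=C$, and the interaction matrix is $K$.

The residual vector is $-(I-P)y$, and $B$ is invertible. So $a$ and $b$ take all values as $\nabla f$ and $y$ vary. For every pair $T$, the matrix $(I-K_T)^{-1}-I$ has eigenvalues $w/(1-w)$ and $-w/(1+w)$, both larger than $\epsilon$ in absolute value. By Lemma A.1(2), $T$ is not $\epsilon$-additive. ∎

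*Proof of Lemma A.1.* (1) Put $L=D(I-D)^{-1}\preceq\mu I$. The matrices $I-K$ and $L+K$ are obtained from $I-P$ and $P$ by multiplying on both sides by $(I-D)^{-1/2}$. Both are therefore positive semidefinite. Since $P^2\preceq P$, we have $\sum_{j\ne i}P_{ij}P_{ji}\preceq D_i-D_i^2$. Thus
$$\sum_j\|K_{ij}\|_{\mathrm F}^2\le C_R\operatorname{tr}\big[(I-D_i)^{-1}(D_i-D_i^2)\big]=C_R\operatorname{tr}D_i\le\nu .$$

(2) The conditions $K_T\prec I$, $P_T\prec I$ and $H_{-T}\succ0$ are equivalent. Let $B_T=[B_i]_{i\in T}$ and $V=H^{-1}B_T(I-D_T)^{-1/2}$. The identity $H_{-T}H^{-1}B_T=B_T(I-P_T)$, used for $T$ and for each singleton, gives
$$\hat\theta_{\mathrm{NS},T}-\hat\theta=V(I-K_T)^{-1}b_T,\qquad\hat\theta_{\mathrm{RIF},T}-\hat\theta=Vb_T .$$
Finally, $V^\top\nabla f=a_T$.

(3) For $T\subseteq F$ we have $\|K_T\|\le\epsilon/2$, so $\|(I-K_T)^{-1}-I\|\le\epsilon$. This gives additivity. If $D\succeq h_0I$, then $V^\top HV=L_T+K_T$ has spectrum in $[h_0/2,C_R]$. The relative bound follows from the last display. ∎

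## B Proof of Theorem 3.3

A polynomial in $y_1,\dots,y_n$ is *stable* if it has no zero with all coordinates in the open upper half-plane. We use one standard consequence of Hurwitz's theorem: fixing some variables of a stable polynomial at real values gives a stable polynomial or the zero polynomial.

We need four definitions.

- A real polynomial $p$ is *hollow* if it is stable and equals $1$ on every coordinate axis.
- A point $u\in(0,\infty)^n$ is *safe* for $p$ if $p>0$ on the box $[0,u]=\prod_j[0,u_j]$.
- At a safe point, the *barrier* in direction $j$ is $\Phi_j(p,u)=-\partial_jp(u)/p(u)$.
- The *truncation* $\tau_ip$ is $p$ with all monomials divisible by $y_i^2$ deleted.

**Lemma B.1.** *Let $p$ be hollow, fix $i$, and let $p_0=p|_{y_i=0}$.*

1. *$\tau_ip$ is hollow.*
2. *If $u$ is safe for $p_0$ and $\tau_ip(u)>0$, then $u$ is safe for both $\tau_ip$ and $p$.*
3. *Suppose $u$ is safe for $p$ and $\Phi_i(p,u)\le\varphi$. Define $u'$ by $1/u_i'=1/u_i+\varphi$ and $u_j'=u_j$ for $j\ne i$. Then $u'$ is safe for $\tau_ip$, and $\Phi_j(\tau_ip,u')\le\Phi_j(p,u)$ for all $j\ne i$.*

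*Proof of Theorem 3.3.* We may assume $\sigma>0$. Also $N\ge0$, because $\operatorname{tr}K=0$.

Let $Y=\operatorname{diag}(y_1I,\dots,y_nI)$ and $\chi(y)=\det(I-YK)$. This polynomial is real because $K$ is Hermitian. If all $\operatorname{Im}y_i>0$, then $Y^{-1}-K$ has negative definite imaginary part, so $\chi(y)\ne0$. On the $i$-th axis, $\chi=\det(I-y_iK_{ii})=1$. Thus $\chi$ is hollow.

For an $n\times r$ matrix $\pi$ whose rows are probability vectors, define
$$p_\pi(y)=\prod_{c=1}^r\chi(\pi_{1c}y_1,\dots,\pi_{nc}y_n),\qquad q_\pi=\tau_n\cdots\tau_1p_\pi .$$
Both are hollow, the second by Lemma B.1(1).

**Bounding the Uniform Assignment.** Let all $\pi_{ic}=1/r$, so that $p_\pi=\det(I-YK/r)^r$. Put $z=N+\sigma\sqrt r$ and $u=(r/z)\mathbf 1$. On $[0,u]$ we have $Y^{1/2}KY^{1/2}/r\preceq(N/z)I\prec I$, so $u$ is safe for $p_\pi$. The barrier is the trace of a diagonal block:
$$\Phi_i(p_\pi,u)=\operatorname{tr}\big[K(I-K/z)^{-1}\big]_{ii}=\operatorname{tr}\big[K+K^2(zI-K)^{-1}\big]_{ii}\le\frac{\sigma^2}{z-N}=\frac\sigma{\sqrt r}.$$
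Apply Lemma B.1(3) for $i=1,\dots,n$ in turn, with $\varphi=\sigma/\sqrt r$. We conclude that $t\mathbf 1$ is safe for $q_\pi$, where
$$\frac1t=\frac zr+\frac\sigma{\sqrt r}=\frac Nr+\frac{2\sigma}{\sqrt r}.$$

**Rounding the Assignment.** Suppose $t\mathbf 1$ is safe for $q_\pi$, and fix $i$. Let $\pi^c$ be $\pi$ with row $i$ replaced by the $c$-th basis vector. In each monomial of $p_\pi$, the degree in $y_i$ equals the total degree in the entries of row $i$. So $q_\pi$ is affine in that row, and $q_\pi|_{y_i=0}$ does not depend on it.

It follows that $q_\pi=\sum_c\pi_{ic}\,q_{\pi^c}$, and some $c$ has $q_{\pi^c}(t\mathbf 1)>0$. Since $\tau_iq_{\pi^c}=q_{\pi^c}$, Lemma B.1(2) shows that $t\mathbf 1$ is safe for $q_{\pi^c}$. After we round every row in this way, $\pi$ encodes a partition $F_1,\dots,F_r$.

**Undoing the Truncations.** By Lemma B.1(2), a point that is safe for $\tau_ip$ is safe for $p$. Applying this $n$ times shows that $t\mathbf 1$ is safe for $p_\pi$. Hence
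$$\prod_c\det(I-sK_{F_c})=p_\pi(s\mathbf 1)>0\qquad\text{for all }0\le s\le t,$$
and every eigenvalue of every $K_{F_c}$ is below $1/t$. ∎

*Proof of Lemma B.1.* Let $M$ be the degree of $p$ in $y_i$. Wherever $p_0\ne0$, we can write
$$p=p_0\prod_{l=1}^M(1-\zeta_ly_i),\qquad\tau_ip=p_0\,(1-Zy_i),\qquad Z=\sum_l\zeta_l .$$
The $\zeta_l$ depend on the variables other than $y_i$, and some of them may be zero.

(1) Put the other variables in the upper half-plane. Then $p_0\ne0$, because $p_0$ is stable. Stability of $p$ gives $\operatorname{Im}\zeta_l\ge0$ for every $l$. So $\operatorname{Im}Z\ge0$, and $1-Zy_i\neq0$ when $\operatorname{Im}y_i>0$. Truncation leaves the value $1$ on the axes unchanged.

For the other two parts we need the following claim.

*Claim. If $u$ is safe for $p_0$, then on $[0,u]$ the $\zeta_l$ are real. When sorted, they are nonnegative and nondecreasing in each coordinate.*

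They are real because a real stable polynomial in one variable has only real roots. They are continuous because they are the roots of the monic polynomial $\zeta\mapsto\zeta^M\,p|_{y_i=1/\zeta}/p_0$.

Now vary one coordinate $y_j=s$ and fix the rest. The $\zeta_l$ are algebraic functions of $s$. Outside a finite set of values of $s$, each therefore extends holomorphically to a complex neighborhood and remains a root there. Suppose $\zeta_l'(s)<0$. Moving $s$ slightly into the upper half-plane then moves $\zeta_l$ into the lower half-plane. This gives a zero of $p$ with both $y_j$ and $y_i=1/\zeta_l$ in the upper half-plane, which contradicts the stability of the restriction of $p$ to these two variables.

So the $\zeta_l$ are nondecreasing. They vanish at the origin because $p=1$ on the $i$-th axis. This proves the claim.

(2) For $y\in[0,u]$, the claim gives
$$0\le y_i\zeta_l(y)\le y_iZ(y)\le u_iZ(u)<1 .$$
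Both $p(y)$ and $\tau_ip(y)$ are therefore positive.

(3) Safety gives $u_i\zeta_l<1$ for all $l$. Hence
$$Z(u)\le\sum_l\frac{\zeta_l}{1-u_i\zeta_l}=\Phi_i(p,u)\le\varphi .$$
It follows that $1/u_i'-Z\ge1/u_i\ge1/u_i-\zeta_l>0$. By part (2), $u'$ is safe for $\tau_ip$. If the $\zeta_l$ are differentiable in $y_j$ at $u$, then $\partial_j\zeta_l\ge0$, and
$$\Phi_j(\tau_ip,u')=-\frac{\partial_jp_0}{p_0}+\sum_l\frac{\partial_j\zeta_l}{1/u_i'-Z}\le-\frac{\partial_jp_0}{p_0}+\sum_l\frac{\partial_j\zeta_l}{1/u_i-\zeta_l}=\Phi_j(p,u).$$
In general, replace $u_j$ by a smaller value outside the finite exceptional set. This preserves $Z\le\varphi$, so the inequality holds there. Then let that value increase to $u_j$. ∎

*Proof of Corollary 3.4.* Let $P_{ij}=A_i^{1/2}A_j^{1/2}$ and $K=P-\operatorname{diag}(A_i)$. Then $K\preceq P\preceq I$ and $\sum_j\|K_{ij}\|_{\mathrm F}^2\le\operatorname{tr}(A_i\sum_jA_j)\le s$. Also $\|\sum_{i\in F}A_i\|=\|P_F\|\le h+\lambda_{\max}(K_F)$. Apply Theorem 3.3. ∎

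## C Proof of Theorem 3.5

Let $t=2/\epsilon$. The search maintains a set $F\subseteq U$ with $I-t\widetilde K_F\succ0$. This means $\|K_F\|<\epsilon/2$, so $F$ is $\epsilon$-additive by Lemma A.1. Write
$$G=(I-t\widetilde K_F)^{-1},\qquad S_i=t^2\widetilde K_{iF}\,G\,\widetilde K_{Fi}\succeq0\quad(i\notin F),$$
where $\widetilde K_{iF}$ is block row $i$ restricted to the columns in $F$. Start from $F=\emptyset$, and apply either of the following moves until neither is available.

- **Insert** some $i\in U\setminus F$ with $\operatorname{tr}S_i\le1/4$.
- **Remove** some $i\in F$ with $\operatorname{tr}(G_{ii}-I)\ge2$.

**Bounding the Number of Moves.** An insertion has Schur complement $I-S_i\succ0$. It preserves positive definiteness and multiplies $\det(I-t\widetilde K_F)$ by $\det(I-S_i)\ge3/4$. For $i\in F$, the block $G_{ii}$ is the inverse of a Schur complement of this form, so $G_{ii}\succeq I$. A removal therefore multiplies the determinant by $\det G_{ii}\ge1+\operatorname{tr}(G_{ii}-I)\ge3$.

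Each move thus multiplies the potential $2^{|F|}\det(I-t\widetilde K_F)$ by at least $3/2$. The potential starts at $1$. It never exceeds $2^{|U|}$, by the AM–GM inequality and $\operatorname{tr}\widetilde K_F=0$. So there are at most $2|U|$ moves.

**Bounding the Final Size.** Let $Q=(\widetilde K^2)_F\succeq0$, so that $\operatorname{tr}Q\le2\nu|F|$. From $(I-K)(K+\mu I)\succeq0$ we get $K^2\preceq\mu I+(1-\mu)K$. Restricting to $F$ gives
$$\|Q\|\le\mu+(1+\mu)\epsilon/2\le(3\nu+\epsilon)/2 .$$

Write $G=I+t\widetilde K_F+E$, where $E=t^2\widetilde K_FG\widetilde K_F\succeq0$. We have $I+t\widetilde K_F\preceq2I$. Since no removal is available, $\operatorname{tr}E=\operatorname{tr}(G-I)\le2|F|$. Since no insertion is available,
$$\frac{|U|-|F|}4\le\sum_{i\in U\setminus F}\operatorname{tr}S_i\le t^2\operatorname{tr}(GQ)\le t^2\big(2\operatorname{tr}Q+\|Q\|\operatorname{tr}E\big)\le t^2(7\nu+\epsilon)|F| .$$
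Hence $|U|\le(1+16/\epsilon+112\nu/\epsilon^2)|F|\le3r_\epsilon|F|$. ∎

## D Proof of Theorem 3.6

The main step is to choose folds in which many small effects cannot accumulate on a few samples.

**Lemma D.1.** *Let $M$ be a real $n\times n$ matrix with zero diagonal and $\|M\|\le1$, and let $0<\alpha\le1$. A randomized polynomial-time algorithm partitions $[n]$ into $O(\alpha^{-22}\log^5(4n))$ folds. With probability at least $1-1/n$, every subset $T$ of a fold has a decomposition $M\mathbf 1_T=z+v+w$ such that, with $k=|T|$,*
$$z|_T=0,\quad\|z\|_4^4\le\sum_{i\in T}\sum_jM_{ji}^4,\quad\|v\|_\infty\le\alpha,\quad\|v\|\le2\sqrt k,\quad\|w\|\le5\alpha\sqrt k .$$

*Proof of Theorem 3.6.* Derivatives of $\phi_j$ without an argument are evaluated at $x_j^\top\hat\theta$. Define $M_{ji}=\langle x_j,\mathrm{RIF}_i\rangle$ for $j\ne i$, and $M_{ii}=0$.

By Sherman–Morrison, $\mathrm{RIF}_i=c_iH^{-1}x_i$, where $|c_i|=|\phi_i'|(1+\phi_i''x_i^\top H_{-i}^{-1}x_i)\le1+\kappa$. Since $0\preceq XH^{-1}X^\top\preceq\kappa I$, the off-diagonal part of this matrix has norm at most $\kappa$. So $\|M\|\le\omega:=\kappa(1+\kappa)$. Apply Lemma D.1 to $M/\omega$ with $\alpha=\epsilon/(10\kappa\omega^2)$.

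Fix a subset $T$ of a fold. Put $s=M\mathbf 1_T$ and $\Delta=\sum_{i\in T}\mathrm{RIF}_i$. From $H_{-i}\mathrm{RIF}_i=g_i$ we get
$$H_{-T}\Delta=\sum_{i\in T}g_i-\sum_{j\in T}\phi_j''s_jx_j .$$
For $j\notin T$ we have $x_j^\top\Delta=s_j$. The gradient of the leave-$T$-out objective at $\hat\theta+\Delta$ is therefore $X^\top e$, where
$$e_j=\begin{cases}-\phi_j''s_j,&j\in T,\\ \psi_j(s_j),&j\notin T,\end{cases}\qquad\psi_j(s)=\phi_j'(x_j^\top\hat\theta+s)-\phi_j'-\phi_j''s .$$

Each $\psi_j$ is $1$-Lipschitz and satisfies $|\psi_j(s)|\le s^2/2$. Write $s=z+v+w$ for the decomposition of Lemma D.1 multiplied by $\omega$. In both cases,
$$|e_j|\le|w_j|+|v_j|\mathbf 1_{j\in T}+v_j^2+z_j^2 .$$
Since $\omega\ge2$, this gives
$$\|e\|\le(6\omega+2\omega^2)\alpha\sqrt k+\|z\|_4^2\le5\omega^2\alpha\sqrt k+\Big(\sum_{i\in T}\xi_i^2\Big)^{1/2}.$$
Strong convexity gives $\|\hat\theta_T-\hat\theta-\Delta\|\le\|X^\top e\|/\lambda$. As $H\preceq(1+\kappa)\lambda I$, the error in the $H$-norm is at most $\sqrt\omega\,\|e\|\le2\kappa\|e\|$. ∎

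*Proof of Lemma D.1.* Set $\Lambda=\log(4n)$, $\gamma=\alpha^6/(48\Lambda)$ and $\beta^2=\gamma/\Lambda$. We partition in three stages, into $O(\beta^{-4}\gamma^{-1}\alpha^{-4})=O(\alpha^{-22}\Lambda^5)$ folds in total. If this total exceeds $n$, we use singletons and $z=M\mathbf 1_T$ instead. We use the Chernoff bound $\Pr[S\ge t]\le(e\,\mathbb ES/t)^t$ for a sum $S$ of independent $[0,1]$-valued variables.

**Separating the Large Entries.** Call an entry *large* if $|M_{ji}|>\beta$. Let $A$ be $M$ with its large entries set to zero. Each row and column has at most $\beta^{-2}$ large entries. Join $i$ and $i'$ if their columns have large entries in a common row, or if $M_{ii'}$ or $M_{i'i}$ is large. This graph has degree $O(\beta^{-4})$, and we color it greedily.

Within a color class, the columns of $M-A$ have disjoint supports and norm at most $1$. So $A$, restricted to the columns of a class, has norm at most $2$. For $T$ inside a class, $z=(M-A)\mathbf 1_T$ has the two required properties.

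**Thinning the Rows.** Split each class uniformly at random into $\lceil1/\gamma\rceil$ parts. The squared norm of a row of $A$ on a part is a sum of independent terms in $[0,\beta^2]$, with mean at most $\gamma$. It exceeds $6\gamma$ with probability at most $(e/6)^{6\Lambda}\le(4n)^{-4}$. Condition on the event that this happens for no row and no part.

**Controlling All Subsets.** Split each part uniformly at random into $\lceil500/\alpha^4\rceil$ folds. Fix a part, one of its folds, and a size $k\geq1$. Let $A'$ be $A$ restricted to the columns of the part. We claim that, except with probability $(4n)^{-4}$,
$$\langle u,A\mathbf 1_T\rangle\le5\alpha k\tag{1}$$
for all $T$ of size $k$ in the fold and all $u$ with $\|u\|\le\sqrt k$ and $\|u\|_1\le2k/\alpha$.

The vector $y=A'^\top u$ has norm at most $2\sqrt k$. It lies in the convex hull of the $2n$ vectors obtained by multiplying a row of $A'$ by $\pm2k/\alpha$. Each of these has squared norm at most $24\gamma k^2/\alpha^2=\alpha^4k^2/(2\Lambda)$. If $\alpha^2k\le2\Lambda$, then $\|y\|\le\alpha\sqrt k$, and (1) follows.

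Otherwise, sample $q=\lceil\alpha^2k/(2\Lambda)\rceil\le\alpha^2k/\Lambda$ of these vectors independently, according to the convex weights of $y$. Their average has expected squared distance at most $\alpha^2k$ from $y$. So some average $y'$ satisfies $\|y-y'\|\le\alpha\sqrt k$, and hence $\|y'\|\le3\sqrt k$.

There are at most $(2n)^q\le e^{\alpha^2k}$ averages of norm at most $3\sqrt k$, and they do not depend on the last split. Each has at most $9k/\alpha^2$ coordinates larger than $\alpha$ in absolute value. The fold receives at least $\alpha^2k$ of these coordinates with probability at most $(9e/500)^{\alpha^2k}\le e^{-3\alpha^2k}$. Except with probability $e^{-2\alpha^2k}\le(4n)^{-4}$, this happens for no $y'$. In that case,
$$\langle y,\mathbf 1_T\rangle\le\|y-y'\|\sqrt k+\alpha k+\|y'\|\sqrt{\alpha^2k}\le5\alpha k,$$
which proves the claim. Over both random stages there are at most $2n^2$ failure events, so the total failure probability is below $1/n$.

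**The Decomposition.** Let $w$ consist of the coordinates of $A\mathbf 1_T$ that exceed $\alpha$ in absolute value, and let $v=A\mathbf 1_T-w$. Since $\|A\mathbf 1_T\|\le2\sqrt k$, the bounds on $v$ hold, and $w$ has at most $4k/\alpha^2$ nonzero coordinates. If $w\ne0$, then $u=\sqrt k\,w/\|w\|$ is admissible in (1). This gives $\|w\|\le5\alpha\sqrt k$. ∎
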